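# Sharp Bandwidth Thresholds for the Smoothing-Spline Likelihood Ratio Test Under Right Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the global penalized likelihood ratio test for a log-hazard function, with penalty order $m$ and bandwidth $h$. Existing theory gives its Wilks phenomenon when $m\ge2$, $nh^3\to\infty$, and the probability of being at risk stays away from zero. We determine how small $h$ can be, and show that the answer depends on the censoring. We maximize over the full Sobolev space and allow any fixed independent censoring distribution. We assume that $n^{-1+\alpha}\le h\le n^{-\alpha}$ for some $\alpha>0$, and that $h=O(n^{-2/(4m+1)})$ unless the null log-hazard has zero penalty. The statistic is then its usual normal approximation plus a deterministic shift, governed by one universal function of the local number of failures. Under light censoring, the Wilks phenomenon holds if and only if $nh^{3/2}\to\infty$. For $m\ge2$ and $\beta>m/(m-1)$, it holds for all at-risk probabilities of order $(1-t)^\beta$ if and only if $nh^\kappa\to\infty$, where $\kappa=1+\beta(2m-1)/(4m+2\beta)$. For $m\ge2$, it holds for every censoring distribution if and only if $\liminf nh^{m+1/2}>0$.

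*Key words and phrases:* Bartlett correction; Likelihood ratio test; Penalized likelihood; Right-censored data; Smoothing splines; Wilks phenomenon.

## 1. Introduction

In a survival study, the risk set shrinks as subjects fail or are censored. With staggered entry, the probability of being at risk typically falls to zero at the end of follow-up. Asymptotic theory often avoids this region by stopping the analysis earlier. For the Kaplan–Meier estimator, the effect of including it is well understood; see Gill (1983) and Chen and Lo (1997). Much less is known for nonparametric likelihood ratio tests (LRTs).

Penalized likelihood estimation of a hazard function goes back to Anderson and Senthilselvan (1980) and O'Sullivan (1988). Shang and Cheng (2013) developed LRTs for smoothing splines in regression, and Hao, Lin, and Zhao (2020) carried this theory to right-censored data. Their Theorem 6 states that the global penalized likelihood ratio is approximately a scaled chi-square variable with degrees of freedom of order $1/h$. This is a Wilks phenomenon in the sense of Fan, Zhang, and Zhang (2001). The theorem requires $m>(3+\sqrt5)/4$ and $nh^3\to\infty$. It also rests on a uniform kernel bound that fails when the at-risk probability vanishes.

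The range of validity of Wilks' theorem has been studied in other models. The general penalized expansion of Spokoiny (2017) needs $p^3/n\to0$, where the effective dimension $p$ corresponds to $1/h$. Portnoy (1988) showed that $p^{3/2}/n\to0$ suffices in regular exponential families, and Fan, Zhang, and Zhang (2001) used the analogous condition $nh^{3/2}\to\infty$. Exact boundaries were found by He *et al.* (2021) for normal models, and by Chardon, Pathak, and Zhivotovskiy (2026) for logistic regression with a Gaussian design. The closest precedent for our approach is the sparse multinomial. There the likelihood ratio is an explicit sum over cells, and its mean depends on the expected cell counts (Morris, 1975; Koehler and Larntz, 1980). A smoothing spline has no such cell decomposition, and its likelihood cannot be expanded where failures are scarce.

We obtain a representation of the statistic that covers these regions. Under conditions (C1)–(C3) below, it yields the following thresholds for $m\ge2$. Here $G$ is the survival function of the censoring time, and follow-up ends at $t=1$.

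| Class of censoring distributions | The Wilks phenomenon holds throughout the class if and only if |
|---|---|
| $\int_0^1G^{1/m-1}<\infty$, for example $G(1)>0$ | $nh^{3/2}\to\infty$ |
| $G(t)\asymp(1-t)^\beta$, $\beta=m/(m-1)$ | $nh^{3/2}/\log n\to\infty$ |
| $G(t)\asymp(1-t)^\beta$, $\beta>m/(m-1)$ | $nh^{1+\beta(2m-1)/(4m+2\beta)}\to\infty$ |
| All distributions | $\liminf nh^{m+1/2}>0$ |

The first row also holds for $m=1$, where it includes every $G$. Thus the exponent 3 of Hao, Lin, and Zhao (2020) can be lowered to $3/2$, and no further. Without an assumption on the censoring tail, the best exponent is $m+1/2$, which exceeds 3 when $m\ge3$. The exponent $3/2$ is familiar from the works above. To our knowledge, its necessity for this test, the other three thresholds, and the representation are new.

Section 2 gives the notation and conditions. Section 3 states the representation, and Section 4 derives the thresholds. Section 5 concludes. The proofs are in the Appendix.

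## 2. Preliminaries

### 2.1 Notation and Methodology

Let $T$ be the survival time and $U\le1$ the censoring time. We observe $n$ independent copies of $Y=\min(T,U)$ and $\Delta=I(T\le U)$. Under the null hypothesis, $T$ has log-hazard $g_0$. Put
$$G(t)=\Pr(U\ge t),\qquad S(t)=\Pr(Y\ge t),\qquad w=e^{g_0}S,$$
and let $S_n$ be the empirical version of $S$. We write $a\asymp b$ if $a/b$ is bounded away from zero and infinity.

Let $\mathcal H^m$ be the Sobolev space of order $m$ on $[0,1]$. Define $J(u,v)=\int u^{(m)}v^{(m)}$, $J(u)=J(u,u)$, and $\lambda=h^{2m}$. The penalized log-likelihood and the global LRT statistic are
$$l_{n,\lambda}(g)=\frac1n\sum_{j=1}^n\Delta_jg(Y_j)-\int_0^1e^gS_n-\frac\lambda2J(g),\qquad R_n=2n\Big\{\sup_{g\in\mathcal H^m}l_{n,\lambda}(g)-l_{n,\lambda}(g_0)\Big\}.$$
Hao, Lin, and Zhao (2020) approximate the maximizer by B-splines, but calibrate the test with the spectrum of the full space. We use the full space throughout.

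We impose the following conditions.

**(C1)** $T$ and $U$ are independent, their distributions do not depend on $n$, and $G(t)>0$ for $t<1$.

**(C2)** $m\ge1$ is an integer and $g_0\in\mathcal H^m$.

**(C3)** The bandwidth is deterministic, $n^{-1+\alpha}\le h\le n^{-\alpha}$ for some $\alpha>0$, and $nh^{2m+1/2}J(g_0)=O(1)$.

Positivity in (C1) says only that follow-up does not end before time 1. By (C2), $w\asymp G$. Condition (C3) includes the bandwidth $h\asymp n^{-2/(4m+1)}$ used for minimax testing. Its last part is void when $g_0$ is a polynomial of degree less than $m$.

Let $\gamma_j$ be the eigenvalues of $J$ relative to $V(u,v)=\int uvw$. Set
$$d_r=\sum_j(1+\lambda\gamma_j)^{-r}\quad(r=1,2),\qquad Z_n=\frac{R_n-d_1}{\sqrt{2d_2}}.$$
We say that the *Wilks phenomenon holds* if $Z_n\xrightarrow{d}N(0,1)$. The test rejects when $Z_n$ exceeds a fixed normal quantile.

**Remark 1.** This is the standardization in Theorem 6 of Hao, Lin, and Zhao (2020), apart from their additional centering term
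$$n\lambda\sum_jV(g_0,h_j)^2\gamma_j\frac{\lambda\gamma_j}{1+\lambda\gamma_j},$$
where the $h_j$ are the eigenfunctions. By dominated convergence and (C3), this term is $o(h^{-1/2})$ and has no effect here.

Their kernel bound says that $\|u\|_\infty^2$ is at most a constant times $h^{-1}\{V(u,u)+\lambda J(u)\}$. It fails if $G(1)=0$, as one sees from $u(t)=\{1-(1-t)/(Mh)\}_+^m$ with $M$ large.

### 2.2 A Homogeneous Poisson Problem

Let $k$ be the function with Fourier transform $(1+x^{2m})^{-1}$, the equivalent kernel of Silverman (1984). Put
$$c_1=k(0),\qquad c_2=\int k^2,\qquad b_m=\frac12\int k\,(k*k)^2-\frac13\int k^3 .$$
Let $H_0^m$ consist of the Sobolev functions whose derivatives of order less than $m$ vanish at both ends of the interval. For a Poisson process $N$ of constant intensity $\mu$, define
$$f_\mu(L)=2E\sup_{u\in H_0^m[0,L]}\Big\{\int_0^Lu\,dN-\mu\int_0^L(e^u-1)-\frac\mu2J(u)\Big\},\qquad \Phi_m(\mu)=\lim_{L\to\infty}\frac{f_\mu(L)}L-c_1 .$$
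Thus $\Phi_m$ is the excess, per unit length, of the mean likelihood ratio over its Gaussian value.

**Proposition 1.** *The limit exists and $\Phi_m$ is continuous on $(0,\infty)$. Moreover, $\Phi_m\ge-c_1$,*
$$\lim_{\mu\to0}\Phi_m(\mu)=-c_1,\qquad\text{and}\qquad\lim_{\mu\to\infty}\mu\Phi_m(\mu)=b_m .$$
*We have $b_1=-7/864$, and $b_m>0$ for every $m\ge2$.*

## 3. The Representation

Near time $t$, the spline smooths over a window of length $hw(t)^{-1/(2m)}$. The expected number of failures in this window, and the measure that counts windows, are
$$\mu_n(t)=nh\,w(t)^{1-1/(2m)},\qquad \nu_n(dt)=h^{-1}w(t)^{1/(2m)}\,dt .$$
Define
$$D_n=\int_0^1\Phi_m(\mu_n)\,d\nu_n,\qquad B_n=\int_0^1\min(1,\mu_n^{-1})\,d\nu_n .$$
Proposition 1 gives $D_n=O(B_n)$.

**Theorem 1.** *(Representation). Assume (C1)–(C3). Under the null hypothesis,*
$$R_n=d_1+\sqrt{2d_2}\,\xi_n+D_n+o_p(B_n),$$
*where $\xi_n\xrightarrow{d}N(0,1)$ and $hd_2\to c_2\int_0^1w^{1/(2m)}$.*

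**Remark 2.** A window with a large count $\mu$ contributes about $b_m/\mu$ to $D_n$. This is a Bartlett correction in the sense of Lawley (1956). A window with a bounded count contributes $\Phi_m(\mu)$, which comes from the full nonlinear likelihood. Such windows form a vanishing fraction of all windows, but they can matter once their number reaches $h^{-1/2}$. No smoothness of $G$ is needed, and $G$ may have jumps.

## 4. The Global LRT

### 4.1 A Necessary and Sufficient Condition

Call a censoring distribution $G'$ *comparable* to $G$ if $G'\asymp G$ on $[0,1)$. Each distribution is calibrated with its own $d_1$ and $d_2$.

**Theorem 2.** *(Wilks Criterion). Assume (C1)–(C3). The Wilks phenomenon holds for every censoring distribution comparable to $G$ if and only if $h^{1/2}B_n\to0$. If $h^{1/2}B_n$ is unbounded, then, for some fixed comparable distribution, the size of the test tends to zero or to one along a subsequence.*

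### 4.2 Explicit Thresholds

Under light censoring, the criterion is necessary for each individual distribution.

**Corollary 1.** *(Light Censoring). Assume (C1)–(C3) and $\int_0^1G^{1/m-1}<\infty$. The Wilks phenomenon holds if and only if $nh^{3/2}\to\infty$. If $nh^{3/2}\to\theta\in(0,\infty)$, then*
$$Z_n\xrightarrow{d}N\left(\frac{b_m\int_0^1w^{1/m-1}}{\theta\,\{2c_2\int_0^1w^{1/(2m)}\}^{1/2}},\ 1\right).$$
*If $nh^{3/2}\to0$, the size tends to zero for $m=1$, and to one for $m\ge2$.*

Heavier censoring moves the threshold.

**Corollary 2.** *(Power Tails). Assume (C1)–(C3) and $m\ge2$.*

*(i) If $G(t)\asymp(1-t)^{m/(m-1)}$, the Wilks phenomenon holds if and only if $nh^{3/2}/\log n\to\infty$.*

*(ii) Let $\beta>m/(m-1)$ and $\kappa=1+\beta(2m-1)/(4m+2\beta)$. The Wilks phenomenon holds for all $G$ with $G(t)\asymp(1-t)^\beta$ if and only if $nh^\kappa\to\infty$.*

*(iii) Suppose that $\beta>m/(m-1)$ lies outside a finite set depending only on $m$, and that $G(t)/(1-t)^\beta$ has a finite positive limit as $t\to1$. Then the Wilks phenomenon holds for this $G$ if and only if $nh^\kappa\to\infty$. If $nh^\kappa\to0$, the size tends to zero or to one.*

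As $\beta$ grows, $\kappa$ increases from $3/2$ to $m+1/2$. The latter exponent is the worst case.

**Corollary 3.** *(Arbitrary Censoring). Assume (C2), (C3), and $m\ge2$. The Wilks phenomenon holds for every censoring distribution satisfying (C1) if and only if $\liminf nh^{m+1/2}>0$. Otherwise, for some fixed censoring distribution, the size tends to zero or to one along a subsequence.*

**Remark 3.** At $h\asymp n^{-2/(4m+1)}$, the Wilks phenomenon therefore holds for every $m\ge1$ and every censoring distribution satisfying (C1). In contrast, take $m=3$ and $h=n^{-0.3}$. This satisfies the bandwidth conditions in Theorem 6 of Hao, Lin, and Zhao (2020), yet the test fails for some distribution with $G(1)=0$.

## 5. Conclusion

Under (C1)–(C3), the calibration of the global test is governed by $B_n$, which counts the smoothing windows and discounts each by its expected number of failures. Comparing $B_n$ with $h^{-1/2}$ gives the exact limit on undersmoothing for each class of comparable censoring distributions.

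We do not know whether the exceptional set in Corollary 2(iii) is empty. We have not treated data-driven bandwidths, or the estimation of $S$ in $d_1$ and $d_2$. When $J(g_0)>0$, our conditions also exclude bandwidths of larger order than $n^{-2/(4m+1)}$, where smoothing bias can matter.

## Appendix: Proofs

The letter $C$ denotes a constant that may change between occurrences. In Sections A.2–A.4 it depends only on $m$. We use Dirichlet–Neumann bracketing (Courant and Hilbert, 1953). The superadditivity and cutoff arguments are adapted from stochastic homogenization (Dal Maso and Modica, 1986).

### A.1 Localization

Let $N$ be the counting measure of the uncensored times, and let $\delta=S_n/S-1$. For an interval $I$, let $J_I$ be the penalty restricted to $I$, and put
$$F_I(u)=\int_Iu\,dN-n\int_I(e^u-1)(1+\delta)w-\frac{n\lambda}2J_I(u)-n\lambda J_I(g_0,u).$$
Set $\mathcal X^0=H_0^m(I)$, $\mathcal X^1=H^m(I)$, and $R^i(I)=2\sup_{\mathcal X^i}F_I\ge0$. Then $R_n=R^1([0,1])$. For a deterministic partition into blocks, gluing and restricting functions give, almost surely,
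$$\sum_IR^0(I)\le R^0([0,1])\le R_n\le\sum_IR^1(I).\tag{A.1}$$

Given a reference value $w_*$, measure time in units of $\ell=hw_*^{-1/(2m)}$. Put $L=|I|/\ell$, $\mu=n\ell w_*$, and $\omega=w/w_*$. Then $F_I$ becomes
$$F(u)=\int_0^Lu\,dN-\mu\int_0^L(e^u-1)(1+\delta)\omega-\frac\mu2J(u)-\mu J(g,u),\tag{A.2}$$
where $g$ is the rescaled $g_0$ and $\mu J(g)=n\lambda J_I(g_0)$.

Equip $\mathcal X^i$ with the inner product $\langle u,v\rangle=\int uv\omega+J(u,v)$ and its norm $\|\cdot\|$. The operator representing $\int uv\omega$ has eigenvalues in $[0,1]$. Let $\tau_r^i$ be the trace of its $r$th power. By interlacing, passing to a subspace of codimension $j$ changes this trace by at most $j$. For periodic functions and $\omega=1$, the eigenvalues are $\{1+(2\pi j/L)^{2m}\}^{-1}$, $j\in\mathbb Z$. The min–max principle therefore gives
$$\tau_r^i=L\{c_r+O(\|\omega-1\|_\infty)\}+O(1),\qquad d_r=\sum_I\tau_r^i(I)+O(\text{number of blocks}),\tag{A.3}$$
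where the first formula assumes $\|\omega-1\|_\infty\le1/2$.

In Sections A.2 and A.3, we regard (A.2) as a functional in its own right, with $R^i=2\sup_{\mathcal X^i}F$.

### A.2 Blocks with Moderate Counts

For an interval $W$, define $\mathcal E_W(u)=\|u\|_{H^m(W)}+J_W(u)+\int_We^u$.

**Lemma 1.** *Let $M\ge2$ and $1/M\le|W|\le M$. Suppose that $N(W)\le M$ and that $W$ contains $m$ points of $N$ at mutual distances at least $1/M$. Let $r\ge1/M$ be a function and $\theta\ge1/M$ a number. Then every $u\in H^m(W)$ satisfies $\max_Wu\le C\log\{M+\mathcal E_W(u)\}$ and*
$$\int_Wu\,dN-\int_W(e^u-1)r-\theta J_W(u)\le\int_Wr+CN(W)\log M-M^{-C}\mathcal E_W(u).$$

*Proof.* Write $\mathcal E=\mathcal E_W(u)$. Since $|u(x)-u(y)|\le\mathcal E|x-y|^{1/2}$, we have $u\ge\max u-1$ on an interval of length $\min(|W|/2,\mathcal E^{-2})$. As $\int_We^u\le\mathcal E$, the first claim follows.

Let $s$ be the sum of $|u|$ over the $m$ separated points. Taylor's formula and Lagrange interpolation give $\|u\|_{H^m(W)}\le M^C\{s+J_W(u)^{1/2}\}$. Hence
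$$s+\int_We^ur+\theta J_W(u)\ge2M^{-C}\mathcal E-1 .$$
Also, $\int_Wu\,dN\le2N(W)(\max u)_+-s$. The left side of the second claim is thus at most
$$\int_Wr+CN(W)\log(M+\mathcal E)-2M^{-C}\mathcal E .$$
Finally, use $N(W)\le M$ and $\log(M+\mathcal E)\le C'\log M+(M+\mathcal E)M^{-C'}$, with $C'$ large. ∎

Let $\bar F$ be (A.2) with $\omega=1$, $\delta=0$, and $g=0$. Put $\bar R=2\sup_{\mathcal X^0}\bar F$. Since $\|u\|_\infty^2\le L^{2m-1}J(u)$ on $\mathcal X^0$,
$$0\le\bar R\le2\mu L+N([0,L])^2L^{2m-1}/\mu .\tag{A.4}$$

**Lemma 2.** *There is a constant $c_0=c_0(m)\in(0,1/16]$ such that the following holds for large $L$. Let $L^{-c_0}\le\mu\le L^{c_0}$ and $\|\omega-1\|_\infty\le L^{-3/4}$, and let $N$ be Poisson with intensity $\mu\omega$.*

*(a) There is an event, determined by $N$ and of probability $1-O(L^{-p})$ for every $p$, on which $|R^i-\bar R|\le L^{7/8}$ for $i=0,1$, whenever $\|\delta\|_\infty\le L^{-1/3}$ and $\mu J(g)\le1$.*

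*(b) We have $E\bar R=f_\mu(L)+O(L^{7/8})$, $E\bar R^2\le L^3$, and $f_\mu(L)\le C\mu L\log L$.*

*Proof.* Divide $[0,L]$ into intervals $W$ with lengths in $[L^{2c_0},2L^{2c_0}]$, and divide each $W$ into $2m$ equal parts. Consider the event that every part contains a point and that $N(W)\le2\mu|W|$ for every $W$. It has the required probability by Chernoff's inequality.

On this event, apply Lemma 1 to each $W$ with $M=L^{4c_0}$, using
$$-\tfrac12J(u)-J(g,u)\le-\tfrac14J(u)+J(g).\tag{A.5}$$
Both $F(u)$ and $\bar F(u)$ are then at most $C\mu L\log L-L^{-Cc_0}\sum_W\mathcal E_W(u)$. In particular, $\bar R\le C\mu L\log L$. All suprema may also be restricted to functions with
$$\sum_W\mathcal E_W(u)\le L^{1+Cc_0}.$$
For these functions,
$$|F(u)-\bar F(u)|\le C\mu L^{-1/3}\int(e^u+1)+\{\mu J(u)\}^{1/2}\le L^{2/3+Cc_0}.$$

We next compare the two boundary conditions. Fix such a function $u\in\mathcal X^1$. Within distance $L^{3/4}$ of each end, some $W$ has $\mathcal E_W(u)\le L^{1/4+Cc_0}$. Let $\chi$ be a smooth cutoff with bounded derivatives that rises from 0 to 1 in the left one of these intervals and falls to 0 in the right one. Then $\chi u\in\mathcal X^0$.

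On these two intervals, $e^{\chi u}-1\le e^u$ gives
$$\bar F_W(\chi u)\ge-L^{Cc_0}\{1+\mathcal E_W(u)\}^2\ge-L^{1/2+Cc_0}.$$
The cutoff changes $u$ on at most $2L^{3/4}$ intervals, and on each of them $\bar F_W(u)\le L^{Cc_0}$ by Lemma 1. Thus $\bar F(\chi u)\ge\bar F(u)-L^{3/4+Cc_0}$. Taking $c_0$ small proves (a).

Using (A.4) off the event, we obtain $E\bar R\le C\mu L\log L$ and $E\bar R^2\le L^{2+3c_0}$. The chi-square divergence of the Poisson law with intensity $\mu\omega$ from that with intensity $\mu$ is
$$\exp\Big\{\mu\int(\omega-1)^2\Big\}-1\le2L^{c_0-1/2}.$$
By the Cauchy–Schwarz inequality, $|E\bar R-f_\mu(L)|\le CL^{3/4+2c_0}$. This proves (b). ∎

### A.3 Blocks with Large Counts

In this section, $\mu$ is large, $1\le L\le\mu^{3/2}$, and $\|\omega-1\|_\infty\le1/2$. Fix $i\in\{0,1\}$, and let $K$ be the reproducing kernel of $\mathcal X^i$.

Sobolev's inequality gives $\|u\|_\infty+\|u\|_{H^m}\le C\|u\|$, uniformly in $L\ge1$. Hence $|K|\le C$ and $\int K_x^2\omega\le C$. The operator $\mathsf Kf=\int K_xf(x)\omega(x)\,dx$ is a positive contraction on $L^2(\omega)$, and $\langle\mathsf Kf,u\rangle=\int fu\omega$. Define
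$$v=\frac1\mu\int K_x\{dN(x)-\mu\omega(x)\,dx\},\qquad Q=\mu\|v\|^2,\qquad A=\mu\int v^4\omega,$$
$$\Gamma=\mu\int\Big\{-\frac{v^3}3-\frac{v^4}{12}+\frac{v^2\,\mathsf K(v^2)}4\Big\}\omega .$$

To measure the bias, let $\rho$ be the infimum of $\mu\int\{(g^{(m)}-\phi)^2+(\phi^{(m)})^2\}$ over $\phi\in C_c^\infty(0,L)$ with $\|\phi^{(m)}\|_\infty\le1/8$. With $\psi=(-1)^m\phi^{(m)}/\omega$, integration by parts gives
$$J(g,u)=\int(g^{(m)}-\phi)u^{(m)}+\int\psi u\omega,\qquad\text{so that}\qquad\mu|J(g,u)|\le C(\mu\rho)^{1/2}\|u\|.\tag{A.6}$$
Note that $\rho\le\mu J(g)$. Put $\Xi=\rho+\mu\int\delta^2\omega$.

**Lemma 3.** *If $\|v\|_\infty\le\mu^{-2/5}$ and $\|\delta\|_\infty\le1/2$, then*
$$|R^i-Q-\Gamma|\le C\{\mu^{-1/20}A+\Xi+(A\Xi)^{1/2}\}+2\mu\Big|\int v\delta\omega\Big|+2\mu|J(g,v)| .$$

*Proof.* Put $\vartheta=\mu^{-1/20}$, $q=-\mathsf K(v^2)/2$, $z=v+q$, and $y=z+v^2/2$. Then $\mu\|q\|^2\le A/4$ and $\|q\|_\infty\le CL^{1/2}\mu^{-4/5}\le C\vartheta$.

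For $u\in\mathcal X^i$, we have $\langle v,u\rangle=\int yu\omega+J(z,u)$. Therefore, by (A.6),
$$\frac{F(u)}\mu=\int\big\{(1+y-\psi)u-(1+\delta)(e^u-1)\big\}\omega+\int\big\{(z^{(m)}-g^{(m)}+\phi)u^{(m)}-\tfrac12(u^{(m)})^2\big\}.$$
Maximize each integrand pointwise. Both $1+y-\psi$ and $1+\delta$ lie in $[1/2,3/2]$. The first expression in braces thus has its maximizer in $[-\log3,\log3]$, where its second derivative is at most $-1/6$. Its maximum exceeds its value at $z$ by at most three times the square of its derivative at $z$. That derivative is
$$y-(e^z-1)-\psi-\delta e^z=O\{\vartheta(v^2+|q|)+|\psi|+|\delta|\}.$$
The maximum of the second integrand exceeds its value at $z^{(m)}$ by $(g^{(m)}-\phi)^2/2$. Taking the infimum over $\phi$, we obtain
$$0\le R^i-2F(z)\le C(\vartheta^2A+\Xi).$$

Let $F_0$ be $F$ with $\delta=0$ and $g=0$. Taylor expansion gives
$$\frac{2F_0(z)}\mu=\|v\|^2-\|q\|^2-\int\Big(\frac{v^3}3+\frac{v^4}{12}+v^2q\Big)\omega+O(\vartheta A/\mu).$$
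Since $\int v^2q\omega=-2\|q\|^2$, this says that $2F_0(z)=Q+\Gamma+O(\vartheta A)$. Finally,
$$F(z)-F_0(z)=-\mu\int(e^z-1)\delta\omega-\mu J(g,z),\qquad e^z-1=v+O(v^2+|q|).$$
The Cauchy–Schwarz inequality and (A.6) complete the proof. ∎

**Lemma 4.** *Let $N$ be Poisson with intensity $\mu\omega$.*

*(a) For every $p$, $\Pr(\|v\|_\infty>\mu^{-2/5})=O(\mu^{-p})$.*

*(b) We have $EQ=\tau_1^i$, $\operatorname{Var}Q\le CL$, $E(\mu\int v\omega)^2\le C\mu L$, and $E\{\mu J(g,v)\}^2\le C\rho$.*

*(c) We have $EA^2\le C(L/\mu)^2$, $|E\Gamma|\le CL/\mu$, and $\operatorname{Var}\Gamma\le C\{L/\mu+(L/\mu)^2\}$.*

*(d) If $L,\mu\to\infty$ and $\|\omega-1\|_\infty\to0$, then $\mu E\Gamma/L\to b_m$.*

*Proof.* The Poisson integral $v(x)$ has variance and jumps at most $C/\mu$. On the event $N([0,L])\le2\mu L$, we have $\|v\|\le CL$, so $|v(x)-v(y)|\le CL|x-y|^{1/2}$. Bernstein's inequality on a grid of mesh $\mu^{-5}$ proves (a).

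Write $Q$ as a double integral of $K/\mu$ against the centered process. Then $EQ=\int K(x,x)\omega=\tau_1^i$ and
$$\operatorname{Var}Q=2\iint K^2\omega\omega+\mu^{-1}\int K(x,x)^2\omega\le CL .$$
For a fixed $f\in\mathcal X^i$, we have $E(\mu\langle f,v\rangle)^2=\mu\int f^2\omega\le\mu\|f\|^2$. Applying this to the representers of $u\mapsto\int u\omega$ and $u\mapsto J(g,u)$ proves (b).

For $j\ge2$, the joint cumulant of $v(x_1),\ldots,v(x_j)$ is $\mu^{1-j}\int K_{x_1}\cdots K_{x_j}\omega$. Hence $Ev(x)^8\le C\mu^{-4}$, which bounds $EA^2$. The two quartic terms of $\Gamma$ are bounded by $A$.

For the cubic term, we use the Poisson Poincaré inequality (Last and Penrose, 2017, Theorem 18.7). It states that $\operatorname{Var}X\le E\int(\partial_xX)^2\mu\omega\,dx$ for square-integrable $X$, where $\partial_xX$ is the change in $X$ when a point is added at $x$. For $X=\mu\int v^3\omega$,
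$$\partial_xX=3\mathsf K(v^2)(x)+\frac3\mu\int K_x^2v\omega+\frac1{\mu^2}\int K_x^3\omega .$$
It follows that
$$\operatorname{Var}X\le C\mu\Big(E\int v^4+\mu^{-2}E\int v^2+\mu^{-4}L\Big)\le CL/\mu .$$

Put $\Lambda(x,y)=\int K_xK_y\omega$ and $\sigma(x)=\Lambda(x,x)$. Then $|\Lambda|\le C$ and $\int\Lambda(x,\cdot)^2\omega\le C$. The cumulant formula gives
$$\mu E\Gamma=\iint\Big(\frac{K\Lambda^2}2-\frac{K^3}3\Big)\omega\omega-\frac14\int\sigma(\sigma-\mathsf K\sigma)\omega+O(L/\mu).\tag{A.7}$$
The right side is $O(L)$, which completes (c).

For (d), let $\chi\in C_c^\infty(0,L)$ have bounded derivatives and equal 1 on $[1/3,L-1/3]$. The function $k_x=k(\cdot-x)$ reproduces evaluation at $x$ on $H^m(\mathbb R)$, and it decays exponentially together with its first $m$ derivatives. Extend $u\in\mathcal X^i$ to $\mathbb R$ with Sobolev norm at most $C\|u\|$. This shows that $\langle\chi k_x,u\rangle=u(x)+o(\|u\|)$, uniformly over $x\in[\sqrt L,L-\sqrt L]$.

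For such $x$, therefore, $K_x-k_x\to0$ in both $L^2$ and the supremum norm. For such $x$ and $y$, it follows that $\Lambda(x,y)=k*k(x-y)+o(1)$. Since $k$ is integrable, the inner integral in the first term of (A.7) tends to $b_m$ uniformly on $[2\sqrt L,L-2\sqrt L]$. It is bounded elsewhere. The second integral in (A.7) equals
$$\min_{u\in\mathcal X^i}\Big\{\int(\sigma-u)^2\omega+J(u)\Big\},$$
which is $o(L)$ by the choice $u=c_2\chi$. ∎

### A.4 Proof of Proposition 1

The function $f_\mu$ is nonnegative and, by gluing, superadditive. Thus $\Psi(\mu)=\lim_Lf_\mu(L)/L=\sup_Lf_\mu(L)/L$ exists, and $\Phi_m=\Psi-c_1$.

Let $L$ be large and $L^{-c_0}\le\mu\le L^{c_0}$. Restrict functions to the two halves of $[0,2L]$, apply Lemma 2(a), and use (A.4) off its event. This gives $f_\mu(2L)\le2f_\mu(L)+3L^{7/8}$. Iterating,
$$0\le\Psi(\mu)-f_\mu(L)/L\le CL^{-1/8}.\tag{A.8}$$
For fixed $N$, the value $\bar R$ is finite and convex in $\mu$, hence continuous. The Poisson density is also continuous in $\mu$. By (A.4) and dominated convergence, $f_\mu(L)$ is continuous in $\mu$. By (A.8), $\Psi$ is finite and continuous.

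As $\mu\to0$, take $L=\mu^{-1/c_0}$. Lemma 2(b) and (A.8) give $\Psi(\mu)\le C\mu\log(1/\mu)\to0$.

As $\mu\to\infty$, let $L$ be the first multiple of $\mu^{3/2}$ exceeding $\mu^{1/c_0}$. Bracket $\bar R$ as in (A.1), with blocks of length $\mu^{3/2}$. Apply Lemmas 3 and 4 with $\omega=1$, $\delta=0$, and $g=0$. All the variables involved have second moments bounded by powers of $\mu$, so the events excluded in Lemma 4(a) contribute $o(1)$ to the expectations. By (A.3),
$$f_\mu(L)/L=c_1+O(\mu^{-3/2})+\{b_m+o(1)\}/\mu .$$
The error in (A.8) is $O(\mu^{-2})$. Hence $\mu\Phi_m(\mu)\to b_m$.

For $m=1$, we have $k(x)=e^{-|x|}/2$ and $k*k(x)=(1+|x|)e^{-|x|}/4$. Thus $b_1=17/864-1/36=-7/864$.

For general $m$, put $a_j=(1+x_j^{2m})^{-1}$ on the plane $x_1+x_2+x_3=0$. Let $E_*$ denote expectation under the density proportional to $a_1a_2a_3$ on this plane. Fourier inversion gives $\int k^3>0$ and
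$$b_m=\Big\{\frac12E_*(a_1a_2)-\frac13\Big\}\int k^3 .$$
The integral of $\prod_j(1+tx_j^{2m})^{-1}$ over the plane is proportional to $t^{-1/m}$. Differentiating at $t=1$ and using symmetry gives $E_*(1-a_j)=1/(3m)$. Therefore, for $m\ge2$,
$$E_*(a_1a_2)=1-\frac2{3m}+E_*\{(1-a_1)(1-a_2)\}>\frac23 ,$$
and $b_m>0$. ∎

### A.5 Proof of Theorem 1

Put $\bar B_n=B_n+h^{-1/2}$. It suffices to obtain the error $o_p(\bar B_n)$, because a term $o_p(h^{-1/2})$ can be absorbed into $\xi_n$. Since $nh\to\infty$, dominated convergence gives $\bar B_n=o(1/h)$.

**Step 1: comparison with a Poisson process.** The process $N$ has a binomial number of independent points, with density proportional to $w$. The success probability is $\pi_0=\int_0^1w$, which is less than one because the hazard is bounded. The density of the law of $N$ with respect to the Poisson law of intensity $nw$ is
$$\frac{\Pr[\mathrm{Poisson}\{n(1-\pi_0)\}=n-j]}{\Pr[\mathrm{Poisson}(n)=n]},\qquad j=N([0,1]).$$
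This is bounded, by Stirling's formula. Thus upper bounds on expectations of nonnegative functions of $N$, and $O_p$ and $o_p$ statements about $N$, transfer from the Poisson model. In that model, disjoint blocks are independent.

**Step 2: the partition.** Set $\zeta=\alpha/10$, $\eta=c_0\zeta$, and $\epsilon=n^{-\zeta}$. Set aside the terminal interval on which $S\le n^{-2m-1}$, if there is one. Cut the rest at the multiples of $\epsilon^2$, and where $S$ crosses the levels $(1+\epsilon)^{-j}$. This gives $p_n=O(n^{2\zeta})$ intervals.

On each interval, let $w_*$ be the value of $w$ at the midpoint. Since $g_0$ is Hölder continuous of order $1/2$, we have $\|\omega-1\|_\infty\le C\epsilon$. Classify the intervals as follows.

- *Dense:* $\mu\ge n^\eta$ and $L\ge1$. Cut these into the fewest equal blocks with $L\le\mu^{3/2}$.
- *Moderate:* $n^{-\eta}\le\mu<n^\eta$ and $L\ge n^\zeta$. Cut these into equal blocks with $n^\zeta\le L\le2n^\zeta$.
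- *Short:* $L<1$ and $\mu L\ge n^\eta$.
- *Sparse:* all others, including the terminal interval.

Over the nonterminal blocks, $\sum L\le C/h$ and $\sum L\min(1,1/\mu)\le CB_n$. The total number of blocks is therefore
$$p_n'\le p_n+1+Cn^{-\eta/2}B_n=o(\bar B_n).$$
We also have $p_nn^{\zeta+\eta}\log n=o(h^{-1/2})$.

The terminal interval has $\nu_n$-measure $O(1)$. Its traces are $O(1)$ as well: after imposing $m$ zero conditions at its left end, the trace is at most $\lambda^{-1}\int_Iw=O(1)$. Hence (A.3) gives $hd_2\to c_2\int w^{1/(2m)}$.

**Step 3: the risk set and the bias.** On a nonsparse block, $nS\ge\mu L/C$. Apply Bernstein's inequality to the one-sided limits of $S_n$ at the ends of the block, and use monotonicity. With probability tending to one,
$$\|\delta\|_\infty\le C\epsilon+C\{\log n/(\mu L)\}^{1/2}$$
on all these blocks. The bound is at most $1/2$ on dense and short blocks, and at most $L^{-1/3}$ on moderate blocks. The binomial covariances also give
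$$E\delta(t)^2\le\frac1{nS(t)},\qquad E\{\delta(t)-\delta(s)\}^2=\frac1n\Big|\frac1{S(t)}-\frac1{S(s)}\Big|.\tag{A.9}$$
In particular, $n\int_0^1\delta^2w=O_p(1)$.

We claim that
$$\sum_{\text{nondense}}n\lambda J_I(g_0)+\sum_{\text{dense}}\rho=o(h^{-1/2}).\tag{A.10}$$
This is trivial if $J(g_0)=0$. Otherwise, $n\lambda=O(h^{-1/2})$. For fixed $w_0>0$ and large $n$, an interval with $w_*\ge w_0$ is dense unless its length is below $hw_0^{-1/(2m)}$. The length of $\{w<2w_0\}$ tends to zero with $w_0$. Since $p_n'h\to0$, the nondense blocks have total length $o(1)$, which handles the first sum. The same division at $w_0$ shows that $\sum_{\text{dense}}\ell=o(1)$.

For the second sum, fix a continuous function $\varphi$, and let $t_I$ be the midpoint of block $I$. Take $\phi=\ell^m\varphi(t_I)\chi$, with $\chi$ as in the proof of Lemma 4(d). This is admissible for large $n$, because $\ell\le|I|\le\epsilon^2$. It gives
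$$\rho\le Cn\lambda\Big[\int_I\{g_0^{(m)}-\varphi(t_I)\}^2+\ell\|\varphi\|_\infty^2\Big].$$
Sum over the blocks, let $n\to\infty$, and then let $\varphi\to g_0^{(m)}$ in $L^2$. This proves (A.10).

**Step 4: dense blocks.** By Lemma 4(a) and Step 3, Lemma 3 applies to all dense blocks with probability tending to one. Summing over these blocks gives $\sum A=O_p(B_n)$, $\sum\Xi=o_p(h^{-1/2})$, and
$$E\sum\mu|J(g,v)|\le C\Big(p_n'\sum\rho\Big)^{1/2}=o(\bar B_n).$$
For the remaining error term,
$$\sum\mu\Big|\int v\delta\omega\Big|\le\sum|\delta(t_I)|\,\Big|\mu\int v\omega\Big|+\Big(\sum Q\Big)^{1/2}\Big[\sum n\int_I\{\delta-\delta(t_I)\}^2w\Big]^{1/2}.$$
By (A.9) and Lemma 4(b), the first sum has mean at most $C\sum|I|^{1/2}\le C\sqrt{p_n'}$. The second term is $O_p\{(\epsilon/h)^{1/2}\}$. Both are $o_p(\bar B_n)$.

Since $L/\mu\le L^{1/3}\le Ch^{-1/3}$, the Poisson variance of $\sum\Gamma$ is at most $Ch^{-1/3}B_n=o(\bar B_n^2)$. For its mean, use Lemma 4(d) when $L\ge\log n$. The other blocks have $\sum L/\mu\le p_n'n^{-\eta}\log n$, and are negligible by Lemma 4(c).

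The value of $Q$ for $i=1$ is at least its value for $i=0$, and the Poisson mean of the difference is at most $2m$. Thus, taking $Q$ on $\mathcal X^1$ from now on,
$$\sum_{\text{dense}}R^i(I)=\sum_{\text{dense}}(Q+b_mL/\mu)+o_p(\bar B_n),\qquad i=0,1.\tag{A.11}$$

**Step 5: moderate blocks.** Here $n\lambda=\mu\ell^{2m-1}\le\mu/L\to0$, so $\mu J(g)\le1$ and Lemma 2 applies. We have
$$\sum L^{7/8}\le Cn^{\eta-\zeta/8}B_n=o(B_n).$$
The Poisson variance of $\sum\bar R$ is at most $\sum L^3\le Cn^{3\zeta}B_n=o(\bar B_n^2)$. Together with (A.8), this gives
$$\sum_{\text{moderate}}R^i(I)=\sum_{\text{moderate}}L\Psi(\mu)+o_p(\bar B_n),\qquad i=0,1.\tag{A.12}$$

**Step 6: short and sparse blocks.** For the lower bound in (A.1), we use $R^0(I)\ge0$. Only upper bounds are needed.

Rescale a short block to unit length. We obtain (A.2) with $(\mu,L)$ replaced by $(\mu L,1)$, except that the two penalty terms have a larger coefficient. Since $J(u)+2J(g,u)=J(u+g)-J(g)$, lowering this coefficient to $\mu L$ decreases $2F$ by at most $n\lambda J_I(g_0)$. Lemma 3, the Cauchy–Schwarz inequality, and (A.6) now give
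$$R^1(I)\le C(Q+|\Gamma|+A+\Xi)+n\lambda J_I(g_0)$$
on all short blocks, with probability tending to one. Here $Q$, $|\Gamma|$, and $A$ have bounded means. By Step 3, the total is $O_p(p_n)+o_p(h^{-1/2})=o_p(\bar B_n)$.

On a sparse block, $R^1(I)$ may be infinite. We instead use the fact that the global supremum can be restricted to functions with $F_{[0,1]}(u)\ge0$. With probability tending to one, $\max_jY_j\ge1/2$, and there are $m$ failure times at mutual distances at least $1/n$. Apply (A.5) and Lemma 1 on $W=[0,\max_jY_j]$, with $r=ne^{g_0}S_n$, $\theta=n\lambda/4$, and $M=n^{2m}$. Every such $u$ then has $\mathcal E_W(u)\le n^C$, and hence $u\le C\log n$ on $W$. Consequently,
$$F_I(u)\le CN(I)\log n+n\int_Ie^{g_0}S_n+n\lambda J_I(g_0)/2 .$$
Summed over the sparse blocks, the first two terms have mean at most
$$C(n^{-\eta}B_n+p_nn^{\zeta+\eta}+1)\log n=o(\bar B_n).$$
The third term is covered by (A.10).

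**Step 7: the centering.** By Proposition 1, $\Phi_m(\mu)\max(1,\mu)$ extends continuously to $[0,\infty]$. Thus, uniformly over the nonterminal blocks,
$$\int_I\Phi_m(\mu_n)\,d\nu_n=L\Phi_m(\mu)+o\{L\min(1,1/\mu)\}.$$
By (A.3), the quantity $\tau_1^1+L\Phi_m(\mu)$ equals

- $\tau_1^1+\{b_m+o(1)\}L/\mu$ on dense blocks;
- $L\Psi(\mu)+O(1)$ on moderate blocks;
- $o(L)+O(1)$ on blocks with $\mu<n^{-\eta}$;
- $O(n^\zeta)$ on the remaining nonterminal blocks.

Combining these facts with (A.1), (A.3), (A.11), (A.12), and Step 6 gives
$$R_n-d_1-D_n=\sum_{\text{dense}}(Q-\tau_1^1)+o_p(\bar B_n).$$

**Step 8: asymptotic normality.** Dense blocks with $w_*<1/\log n$ have $\sum L=o(1/h)$. By Lemma 4(b), they contribute $o_p(h^{-1/2})$.

Form the direct sum of the spaces $H^m(I)$ over the other dense blocks, with squared norm $\sum_I\{\int_Iu^2w+\lambda J_I(u)\}$. These blocks carry all but $o(1/h)$ of $\nu_n$. We now work under the actual sampling law. Let $X_j$ represent the functional $u\mapsto\Delta_ju(Y_j)-\int uw$, where $u$ is extended by zero. The $X_j$ are independent, identically distributed, and centered. Moreover,
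$$\sum Q=\frac1n\Big\|\sum_jX_j\Big\|^2,\qquad\|X_j\|^2\le Ch^{-1}\log n .$$
Their covariance operator $\Sigma$ represents $\int u^2w-(\int uw)^2$. Hence $0\le\Sigma\le1$, $\operatorname{tr}\Sigma=\sum\tau_1^1+O(1)$, and $\operatorname{tr}\Sigma^2/d_2\to1$. The diagonal part $n^{-1}\sum_j\|X_j\|^2$ has mean $\operatorname{tr}\Sigma$ and variance $O\{\log n/(nh^2)\}=o(1/h)$.

For the off-diagonal part, we use Theorem 1 of Hall (1984). Let $H$ be a symmetric degenerate kernel, possibly depending on $n$, and put $\tilde H(x,y)=E\{H(X_1,x)H(X_1,y)\}$. The theorem states that $\sum_{j<l}H(X_j,X_l)$ is asymptotically normal with mean zero and variance $n^2EH^2/2$ if
$$(E\tilde H^2+n^{-1}EH^4)/(EH^2)^2\to0 .$$
For $H(x,y)=\langle x,y\rangle$, we have $EH^2=\operatorname{tr}\Sigma^2$ and $E\tilde H^2=\operatorname{tr}\Sigma^4\le\operatorname{tr}\Sigma^2$. The ratio is therefore $O\{h+\log^2n/(nh)\}\to0$. Thus $\sum_{\text{dense}}(Q-\tau_1^1)/\sqrt{2d_2}\xrightarrow{d}N(0,1)$. ∎

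### A.6 Proofs of the Results in Section 4

*Proof of Corollary 1.* We have $d\nu_n/\mu_n=(nh^2)^{-1}w^{1/m-1}dt$, and $\mu_n(t)\to\infty$ for each $t<1$. Dominated convergence and Proposition 1 give
$$nh^2B_n\to\int_0^1w^{1/m-1},\qquad D_n/B_n\to b_m\ne0 .$$
Theorem 1 and the sign of $b_m$ give all the claims. ∎

*Proof of Theorem 2.* Comparable distributions have values of $B_n$ of the same order. Sufficiency therefore follows from Theorem 1.

For the other claims, it suffices to prove the following statement. Given any subsequence, there is a fixed comparable $G'$ such that $|D_n(G')|/B_n$ stays away from zero along a further subsequence. Indeed, along that subsequence, Theorem 1 gives
$$Z_n=\xi_n+\{1+o_p(1)\}D_n(G')/\sqrt{2d_2},$$
and the shift has exact order $h^{1/2}B_n$.

We may assume that $D_n(G)=o(B_n)$ along the given subsequence, since otherwise $G'=G$ works. The preceding proof then shows that $\int w^{1/m-1}=\infty$. Hence $m\ge2$, $G(1)=0$, and, by Fatou's lemma, $nh^2B_n\to\infty$. In particular, any fixed interval $[0,r]$ with $r<1$ contributes $o(B_n)$ to $B_n$.

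Choose $\mu^*\ge1$ such that $\Phi_m(\mu)\ge b_m/(2\mu)$ for $\mu\ge\mu^*$. Put $t_n=\inf\{t:\mu_n(t)<\mu^*\}$ and $\nu_n^*=\nu_n((t_n,1])$. Then $t_n<1$, $t_n\to1$, and $\mu_n\le C\mu^*$ on $(t_n,1]$. Since
$$D_n\ge b_m(B_n-\nu_n^*)/2-c_1\nu_n^*,$$
we have $\nu_n^*\ge B_n/C$ eventually along the subsequence.

Let $D_n^\theta$ be the shift obtained when $G$ is multiplied by $\theta\in(0,1)$ on $(t_n,1]$. That interval contributes
$$\theta^{1/(2m)}\int_{(t_n,1]}\Phi_m(\theta^{1-1/(2m)}\mu_n)\,d\nu_n .$$
For all small $\theta$, this lies between $-c_1\theta^{1/(2m)}\nu_n^*$ and half that value. The shifts for $\theta$ and for $4^{-2m}\theta$ thus differ by at least $c_1\theta^{1/(2m)}\nu_n^*/4$. For one of these two multipliers, again called $\theta$, we have $|D_n^\theta|\ge B_n/C$ along a further subsequence.

It remains to combine these modifications into one distribution. Start with $s_0=0$. Inductively choose $n_j$ from that subsequence and points $s_{j-1}<t_{n_j}<r_j<s_j<1$ with two properties. First, each of $[0,s_{j-1}]$ and $[r_j,1]$ contributes at most $B_{n_j}/j$ to $B_{n_j}$. Second, $G(s_j)\le\theta G(r_j)$. Define
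$$G'=\theta G\ \text{ on }(t_{n_j},r_j],\qquad G'=\min\{G,\theta G(r_j)\}\ \text{ on }(r_j,s_j],$$
and $G'=G$ elsewhere. Then $G'$ is nonincreasing and left-continuous, $\theta G\le G'\le G$, and $D_{n_j}(G')=D_{n_j}^\theta+o(B_{n_j})$. ∎

*Proof of Corollary 2.* Put $s=(2m+\beta)/\{\beta(2m-1)\}$ and $x_n=(nh)^{-2m/\{\beta(2m-1)\}}$. The substitution $1-t=x_ny$ gives
$$B_n\asymp h^{-1}(nh)^{-s}\int_0^{1/x_n}\min\{y^{\beta/(2m)},\,y^{-\beta(m-1)/m}\}\,dy .$$

If $\beta=m/(m-1)$, then $s=1$ and $B_n\asymp\log n/(nh^2)$. For each fixed $M$, the set $\{\mu_n\le M\}$ contributes only $O\{1/(nh^2)\}$. Thus $D_n/B_n\to b_m$, and Theorem 1 gives (i).

If $\beta>m/(m-1)$, the integral converges. Since $\kappa=1+1/(2s)$, we have $h^{1/2}B_n\asymp(nh^\kappa)^{-s}$. Theorem 2 gives (ii).

Under the assumption in (iii), the same substitution and dominated convergence show that $h(nh)^sD_n$ converges to a positive multiple of
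$$\mathcal M(s)=\int_0^\infty\Phi_m(\mu)\mu^{s-1}\,d\mu .$$
By Proposition 1, $\mathcal M$ is analytic on $0<\operatorname{Re}s<1$, and $(1-s)\mathcal M(s)\to b_m>0$ as $s\uparrow1$. It therefore has only finitely many zeros in $[1/(2m-1),1)$. This interval contains all the relevant values of $s$, and $\beta\mapsto s$ is injective. Away from the zeros, $D_n$ eventually has a fixed sign and $|D_n|\asymp B_n$. Theorem 1 gives (iii). ∎

*Proof of Corollary 3.* The definitions give
$$h^{1/2}B_n=(nh^{m+1/2})^{-1/(2m-1)}\int_0^1\mu_n^{1/(2m-1)}\min(1,\mu_n^{-1})\,dt .$$
For $m\ge2$, the integrand is at most one and tends to zero at every $t<1$. Thus $\liminf nh^{m+1/2}>0$ implies $h^{1/2}B_n\to0$ for every $G$.

Otherwise, choose a subsequence $(n_j,h_j)$ along which $n_jh_j\ge1$ increases and $(n_jh_j^{m+1/2})^{-1/(2m-1)}\ge4^j$. Set $G=1$ on $[0,1/2]$, $G(1)=0$, and
$$G=(n_jh_j)^{-2m/(2m-1)}\quad\text{on }(1-2^{-j},\,1-2^{-j-1}],\qquad j\ge1 .$$
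On the $j$th interval, $\mu_{n_j}\asymp1$. Hence $h_j^{1/2}B_{n_j}\ge2^j/C\to\infty$, and Theorem 2 applies. ∎
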